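# Hidden Fairness Overfitting: Sharp Bounds from Subsets of the Training Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A model can look fairer on its training set than on a test set. Laakom et al. (2025) proposed to bound this error by the information that the model holds about $m$ of the $n$ training samples, with $m$ a free parameter. We ask how much overfitting escapes such a measurement. For $m\le n/2$ and sufficiently large groups, we determine the worst case up to absolute constants.

If the model is independent of every $m$ samples, the worst demographic parity error is of order $1/(m\sqrt{np})$, where $p$ is the minority proportion. This value is approached only logarithmically as the information tends to zero. With $K$ classes the hidden error grows by a factor $\sqrt K$ and need not vanish with $n$. We also give the sharp rates for conditional mutual information and for equalized odds. These results refute the proposed demographic parity bounds for proper subsets and supply optimal replacements.

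## 1 Introduction

Fairness constraints are imposed on training data in the hope that they will hold on new data. Information-theoretic bounds justify this when the model $W$ reveals little about its training set. For an ordinary loss it suffices to measure information about one sample at a time (Bu et al., 2020), and larger subsets only weaken the bound (Harutyunyan et al., 2021).

Laakom et al. (2025) carried this approach to group fairness. Their bounds use subsets of any size $m\ge2$, and they vanish whenever $W$ is independent of each such subset. A fairness loss, however, takes an absolute value after averaging over the whole sample. An algorithm could exploit this in a way that no small subset reveals.

**How much fairness overfitting can hide from every $m$ samples?** Suppose that $W$ holds on average at most $\iota$ nats about $m$ samples. We show that the worst-case error is

$$
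\asymp\ \min\Big\{1,\sqrt{\frac{\iota}{mp}}\Big\}+\frac1\kappa\sqrt{\frac K{np}},
\qquad
\kappa=\min\Big\{m,\ 1+\frac{\log_+(K/\iota)}{\log(n/m)}\Big\},
\tag{1}
$$

provided that $m\le n/2$ and $K\kappa\le c_0np$. Here $K=1$ for a scalar score, and otherwise $K$ is the number of classes. The first term has the familiar form. The second is the hidden part.

Earlier guarantees concern particular algorithms (Woodworth et al., 2017; Agarwal et al., 2018) or a PAC-Bayesian posterior (Oneto et al., 2020; Bastian et al., 2026). Closer to our question, Harutyunyan et al. (2022) showed that single-sample mutual information cannot control the squared generalization gap, whereas pairwise information can. Their bound on that gap retains an additive $1/n$ for every $m$, so it does not determine the hidden part. Appendix A discusses further work and the sources of our techniques.

Our contributions are the following:

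- We prove matching upper and lower bounds under subset mutual information (MI), for demographic parity (DP), equalized odds (EO) and multiclass prediction.
- We prove matching bounds under conditional mutual information (CMI). In that setting one selection bit is as useful as $n/2$ bits, but a logarithmic term remains.
- We show that Theorem 1 of Laakom et al. (2025) fails for every $m<n$, and that their Theorems 2–5 fail for $m\le n/2$ and large $n$.

**Notations:** We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. The constant $c_0>0$ is absolute and sufficiently small. We set $\log_+=\max\{\log,0\}$ and $1/0=\infty$. Total variation distance and relative entropy are denoted TV and KL. The symbol $\operatorname{avg}_u$ is the average over $m$-subsets $u$ of $[n]$. All spaces are standard Borel.

## 2 Fairness Generalization Error under Subset Information

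### 2.1 Problem Formulation

Let $S=(Z_1,\dots,Z_n)$ be i.i.d. with law $P$, where $Z_j=(X_j,T_j)$ and $T_j\in\{0,1\}$ is the sensitive attribute. Labels may be included in $X$ or absorbed into the randomness of the algorithm $P_{W|S}$. Put

$$p=P(T=1)\le\tfrac12,\qquad N=np,\qquad N_t=nP(T=t),\qquad \rho=m/n .$$

Let $n_t$ be the number of samples in group $t$. For a score $f(w,x)\in[0,1]$, the DP loss of Laakom et al. (2025) is

$$
\ell(w,S)=|\hat a_0-\hat a_1|,\qquad \hat a_t=\frac1{n_t+2}\sum_{j:T_j=t}f(w,X_j).
$$

Their fairness generalization error is $\overline{gen}=\mathbb E[\ell(W,S')-\ell(W,S)]$, where $S'$ is a fresh sample of size $n$.

**Definition 1.** Let $I_m=\operatorname{avg}_u I(W;Z_u)$. The *worst-case error* $G_m(\iota)$ is the supremum of $\overline{gen}$ over all distributions with minority proportion $p$, all scores, and all algorithms with $I_m\le\iota$.

### 2.2 Key Challenges

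- **No subset decomposition.** The proofs of Laakom et al. (2025) replace the gap on $S$ by the average gap on the subsets $Z_u$. This is valid for the U-statistics of Dong et al. (2024), but not for $\ell$.
- **Approximate independence.** Small $I_m$ allows rare extreme samples, so the conditional moments of $\hat a_t$ given $W$ need not match those on fresh data.
- **Accuracy below the sampling noise.** The hidden term can be as small as $N^{-3/2}$. Linearizing the random denominators would lose this accuracy.

## 3 General Methodology

Let $Q$ be a law on samples of size $n$. In applications it is the law $Q_w$ of $S$ given $W=w$. Let $Q^{(r)}$ be the law obtained by independently keeping each coordinate with probability $r$ and otherwise resampling it from $P$. For $k\ge1$, call $Q$ **$k$-regular** if

$$\mathrm{TV}(Q^{(r)},P^n)\le r^{Ak}\quad\text{for some }r\in(0,\tfrac12],$$

where $A$ is a large absolute constant. We write $\mathbb E_P$ for expectation under $P^n$.

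The first lemma passes from the resampled data back to the original sample.

**Lemma 1.** *There is an absolute $c_1>0$ with the following property. If $Q$ is $k$-regular, $y$ is real with $n\mathbb E_Py^2\le c_1k$, and $Y=\sum_jy(Z_j)$, then*

$$|\mathbb E_Qe^{iY}-\mathbb E_Pe^{iY}|\lesssim e^{-k}.$$

The proof is in Appendix B.1. Lemma 1 determines the law of a standardized sum down to scale $k^{-1/2}$. Finer changes affect an absolute value mainly near its kink, where the sum rarely lies. The next lemma makes this precise.

**Lemma 2.** *Let $Q$ be $k$-regular. Let $U=\sum_jy(Z_j)$ have dimension at most four, where each coordinate of $y$ is bounded by $1$ and has mean zero and variance at most $1/n$ under $P$. Then*

$$Q(|U|>\sqrt k/8)\lesssim k^{-4}.$$

*Suppose further that $|F|\lesssim\sqrt k$, that $F$ is $O(1)$-Lipschitz, and that $F$ is $C^2$ with Hessian $O(1)$ outside a closed set $\Sigma$. If $P^n(\operatorname{dist}(U,\Sigma)\le x)\lesssim x+\gamma$ for all $x>0$, then*

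$$|\mathbb E_QF(U)-\mathbb E_PF(U)|\lesssim\frac1k+\frac\gamma{\sqrt k}.$$

The proof is in Appendix B.2. For the lower bounds we need a bounded test that detects the kink but is invisible on small subsets.

**Lemma 3.** *For each $C_0$ there is $c_2>0$ such that the following holds. Let $B$ be the sum of $M$ independent fair bits, let $|\theta-M/2|\le C_0\sqrt M$, and let $1\le d\le c_2M$ be an integer. Then some $\psi:\{0,1\}^M\to[-1,1]$ is orthogonal to all polynomials of degree at most $d$ and satisfies*

$$\mathbb E\big[\psi\,|B-\theta|\big]\le-c_2\sqrt M/d .$$

The proof is in Appendix B.3.

## 4 Demographic Parity

### 4.1 Mutual Information-based Bounds

**Theorem 1 (MI rate).** *Let $1\le m\le n/2$, $\iota\ge0$ and*

$$\kappa=\min\Big\{m,\ 1+\frac{\log_+(1/\iota)}{\log(n/m)}\Big\}.$$

*If $\kappa\le c_0np$, then*

$$G_m(\iota)\asymp\min\Big\{1,\sqrt{\frac\iota{mp}}\Big\}+\frac1{\kappa\sqrt{np}} .$$

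*In particular, $G_m(0)\asymp1/(m\sqrt{np})$ for $m\le c_0np$.*

The proof is in Appendix C.3. The second term is attained by an algorithm that outputs a single bit.

**Remark 1.** The subset size governs a trade-off. The ratio $I_m/m$ is nondecreasing in $m$, so the first term favors small subsets. The second term is at least $1/(m\sqrt{np})$. Reducing it by a factor $\kappa>1$ requires both $m\ge\kappa$ and $\iota\le(m/n)^{\kappa-1}$.

**Remark 2.** Even an exactly fair model can show a test-set disparity of order $1/\sqrt{np}$. The hidden term measures how much of this sampling noise an algorithm can remove from its training loss without being detected.

### 4.2 Conditional Mutual Information-based Bounds

In the setting of Steinke and Zakynthinou (2020), $\tilde Z=(Z_j^0,Z_j^1)_{j\le n}$ consists of $2n$ i.i.d. samples. Independent fair bits $R_j$ select $Z_j=Z_j^{R_j}$. Put $J_m=\operatorname{avg}_uI(W;R_u\mid\tilde Z)$, and define $G^{\rm CMI}_m(\iota)$ as in Definition 1 with the constraint $J_m\le\iota$.

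**Theorem 2 (CMI rate).** *Let $1\le m\le n/2$ and $\kappa'=1+\log_+\frac m{n\iota}$. If $\kappa'\le c_0np$, then*

$$G^{\rm CMI}_m(\iota)\asymp\min\Big\{1,\sqrt{\frac\iota{mp}}\Big\}+\frac1{\kappa'\sqrt{np}} .$$

The proof is in Appendix C.4. The rate depends on $m$ only through $\iota/m$, so the trade-off of Remark 1 disappears. The reason is that the supersample already contains a noisy copy of the whole training set.

**Corollary 1.** *Fix $p$.*

*(i) For every $n\ge2$, some algorithm has $\overline{gen}>0$ and $I_m=0$ for all $m<n$. Hence Lemma 1 and Theorem 1 of Laakom et al. (2025) fail for every $2\le m<n$.*

*(ii) For large $n$, their Theorems 2–5 fail for every $2\le m\le n/2$.*

The proof is in Appendix C.5.

## 5 Equalized Odds

Now let each sample include a binary label. The EO loss is the sum, over both labels, of the DP loss computed on the samples with that label. Information is measured with respect to the labelled samples.

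**Theorem 3 (EO rates).** *Theorems 1 and 2 hold for the EO loss, with $p\le1/4$ the smallest probability of a (group, label) cell.*

The proof is in Appendix D.1.

## 6 Multiclass Extension

For a classifier $f(w,x)\in[K]$, let $n_{t,c}$ count the samples of group $t$ assigned to class $c$. The total variation loss is

$$\ell_K(w,S)=\frac12\sum_{c=1}^K\Big|\frac{n_{0,c}}{n_0+2}-\frac{n_{1,c}}{n_1+2}\Big| .$$

Laakom et al. (2025, Section 7) use its label-conditional version and argue that $K$ does not affect their bounds. For $m=n$, standard arguments do give a bound free of $K$. We record it for comparison.

**Lemma 4.** *If $np\ge1$, then $\overline{gen}\lesssim\sqrt{I(W;S)/(np)}$ for the loss $\ell_K$, uniformly in $K$.*

For smaller subsets the number of classes matters.

**Theorem 4 (Multiclass rate).** *Let $K\ge3$, $1\le m\le n/2$ and $\iota\ge0$, and define $\kappa$ as in (1). If $K\kappa\le c_0np$, the worst-case error of $\ell_K$ under $I_m\le\iota$ is*

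$$\asymp\ \min\Big\{1,\sqrt{\frac\iota{mp}}\Big\}+\frac1\kappa\sqrt{\frac K{np}} .$$

The proofs are in Appendices D.2 and D.3. The following special cases take $p=1/2$ and a small constant $c$, with $n$ large.

| Constraint | Number of classes | Worst-case error |
|---|---|---|
| $I(W;S)\le1$ | any | $O(n^{-1/2})$ |
| $I_{\lfloor n/2\rfloor}\le1$ | $\lfloor cn/\log n\rfloor$ | $\Theta((\log n)^{-3/2})$ |
| $I_m=0$, $m$ fixed | $\lfloor cn/m\rfloor$ | $\Theta(m^{-3/2})$ |

Thus measuring half of the sample can turn a polynomial guarantee into a logarithmic one. For fixed $m$, even exact independence does not force the error to vanish.

## 7 Conclusion & Future Work

Subset information misses a part of fairness overfitting, and we have determined its order in the subset size, the information budget, the group imbalance and the number of classes. Our matching bounds do not cover $n/2<m<n$ or the sparse regime $K\kappa>c_0np$, and we have not optimized constants. These questions remain open, as does the size of the hidden term for specific training procedures.

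## A Extra Related Work

**Information-theoretic bounds:** Zamani et al. (2026) bound the generalization of a parity gap normalized by the true group probabilities. Futami and Fujisawa (2026) treat objectives that depend on the whole sample. They use either the full selection vector or single-index increments that depend on the other selectors, so their information terms differ from ours. Harutyunyan et al. (2022) observed that conditioning on the whole supersample lets single-bit CMI control the squared gap up to an additive $O(1/n)$. Theorem 2 determines the DP error below the corresponding scale.

**Techniques:** Lemma 1 is a robust relative of results on Fourier transforms under limited independence (Gopalan et al., 2015). Inverting a noise operator is familiar from population recovery (Moitra and Saks, 2013). Lemma 2 uses Fourier mollification (Kane et al., 2010; Diakonikolas et al., 2010). Lemma 3 uses the duality between resilience and $L^1$ approximation (Dachman-Soled et al., 2015). It is a finite-cube counterpart of the Gaussian degree lower bound for the ReLU (Diakonikolas et al., 2021). Lemmas 4 and 5 follow Xu and Raginsky (2017) and Bu et al. (2020).

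## B Proofs of the Lemmas in Section 3

Throughout the appendices we use the following standard facts.

- **Berry–Esseen.** A sum of independent terms with ranges at most $\beta$ and total variance $\sigma^2$ lies in a given interval of length $x$ with probability $\lesssim(x+\beta)/\sigma$.
- **Hypercontractivity.** A real polynomial $q$ of degree at most $d$ on the uniform cube satisfies $\|q\|_2\le e^d\|q\|_1$ (O'Donnell, 2014, Theorem 9.22).
- **Efron–Stein.** If $\phi$ is a function of independent variables and $\phi_j$ does not depend on the $j$th one, then $\operatorname{Var}\phi\le\sum_j\mathbb E(\phi-\phi_j)^2$ (Boucheron et al., 2013, Theorem 3.1).
- **Han's inequality.** The ratios $I_m/m$ and $J_m/m$ are nondecreasing in $m$ (see Harutyunyan et al., 2021).

### B.1 Proof of Lemma 1

*Reductions.* Fix a small absolute $r_0$ and set $A=24\log_2(1/r_0)$. Further resampling cannot increase the distance to $P^n$, and $\min\{r,r_0\}\ge r^{\log_2(1/r_0)}$. After rounding $k$ up, we may therefore assume that $k$ is an even integer, $r\le r_0$ and $\mathrm{TV}(Q^{(r)},P^n)\le r^{8k}$.

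Reduce $y$ modulo $2\pi$ into $[-\pi,\pi]$ and then center it. Both expectations change by the same phase. Now $|y|\le2\pi$, $\mathbb E_Py=0$ and $v:=n\mathbb E_Py^2\le c_1k$. Put $V=\sum_jy(Z_j)^2$. For small $c_1$,

$$\mathbb E_Pe^{\pm e^2Y}\le e^k,\qquad\mathbb E_Pe^V\le e^k,\qquad\mathbb E_PY^k/k!\le e^{-k}.\tag{2}$$

The first two expectations are at most $e^{Cv}$, and the third bound follows from the first.

*Truncation.* Let $\mathcal E=\{|Y|\le k/r^2,\ V\le k/r^2\}$. Draw $S\sim Q$, let $S^*$ be its resampled version, and let $Y^*,V^*$ be the corresponding sums. Condition on $S\notin\mathcal E$.

- If $V>k/r^2$, the retained part of $V^*$ has mean $rV$ and variance at most $4\pi^2rV$.
- Otherwise $|Y|>k/r^2$, and $Y^*$ has mean $rY$ and variance at most $rV+v\le2k/r$.

In both cases Chebyshev's inequality gives $\max\{|Y^*|,V^*\}\ge k/(2r)$ with probability at least $1/2$. By (2),

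$$Q(\mathcal E^c)\le2r^{8k}+6e^{k-k/(2r)}\lesssim r^{8k}.$$

*Inverting the noise.* For complex $|z|\le r^2$, put

$$\mu=\mathbb E_Pe^{zy},\qquad g=\mu+(e^{zy}-\mu)/r,\qquad\Psi=\prod_jg(Z_j^*).$$

Then $\mathbb E[\Psi\mid S]=e^{zY}$ and $\int\Psi\,dP^n=\mathbb E_Pe^{zY}$. We have $|g-\mu|^2\lesssim r^2(y^2+v/n)$ and $|e^{zy}|\gtrsim1$. Multiplying the conditional second moments of the factors gives

$$\mathbb E[|\Psi|^2\mid S]\le|e^{zY}|^2e^{Cr^2(V+v)},$$

which is $e^{O(k)}$ on $\mathcal E$. Since $|\mu|\le1+Cv/n$, also $\int|\Psi|^2dP^n\le e^{O(k)}$.

Let $\nu=\Pr(S\in\mathcal E,\ S^*\in\cdot\,)$. The measure $|\nu-P^n|$ has mass $\lesssim r^{8k}$ and is dominated by $\nu+P^n$. Cauchy–Schwarz with respect to it yields

$$\big|\mathbb E_Q[e^{zY};\mathcal E]-\mathbb E_Pe^{zY}\big|\lesssim r^{4k}e^{Ck}\le r^{3k}.$$

*Conclusion.* Cauchy's estimate on $|z|=r^2$ gives

$$\big|\mathbb E_Q[Y^j;\mathcal E]-\mathbb E_PY^j\big|/j!\lesssim r^k\qquad(0\le j\le k).$$

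The Taylor polynomial of $e^{iY}$ of degree $k-1$ has error at most $Y^k/k!$. The required difference is therefore $\lesssim Q(\mathcal E^c)+(k+1)r^k+\mathbb E_PY^k/k!\lesssim e^{-k}$. ∎

### B.2 Proof of Lemma 2

Let $\xi$ be independent of $U$, with independent coordinates of density proportional to $(\sin x/x)^{10}$. It is symmetric and has a finite eighth moment. Its characteristic function vanishes when any coordinate exceeds $10$ in absolute value. Put $h=40/\sqrt{c_1k}$.

Lemma 1 applies to $\langle t,y\rangle$ whenever $\|t\|_\infty\le10/h$. By Fourier inversion, the densities of $U+h\xi$ under $Q$ and $P^n$ differ by $\lesssim k^2e^{-k}$ everywhere. Rosenthal's inequality gives $\mathbb E_P|U+h\xi|^8\lesssim1$. Splitting at radius $e^{k/8}$ shows that the two smoothed laws have total variation distance $\delta\lesssim e^{-k/4}$.

By symmetry, $|U+h\xi|\ge|U|$ with conditional probability at least $1/2$. Hence $Q(|U|>x)\lesssim\delta+x^{-8}$, which proves the first claim.

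Write $d(u)=\operatorname{dist}(u,\Sigma)$, and choose $C$ with $\Pr(|\xi|\le C)\ge1/2$. Then

$$
\begin{aligned}
Q(d(U)\le x)&\le2\Pr\nolimits_Q\big(d(U+h\xi)\le x+Ch\big)\\
&\le2\delta+2\Pr\nolimits_P\big(d(U)\le x+Ch+h|\xi|\big)\lesssim x+h+\gamma .
\end{aligned}
$$

The assumptions on $F$ give

$$|F(u+v)+F(u-v)-2F(u)|\lesssim|v|^2+|v|\,\mathbf 1\{d(u)\le|v|\}.$$

Take $v=h\xi$. Under either law, $|\mathbb EF(U+h\xi)-\mathbb EF(U)|\lesssim h^2+h\gamma$. The two smoothed expectations differ by $\lesssim\sqrt k\,\delta\lesssim1/k$. ∎

### B.3 Proof of Lemma 3

Constants here may depend on $C_0$. Let $b=b_M$ be the binomial mass function on $\mathbb Z$, let $g(j)=|j-\theta|$, and let $\Delta$ be the forward difference. We have

$$\Delta b_M(j)=2b_{M+1}(j+1)\frac{M-2j-1}{M+1}.$$

Write $b$ as a convolution of three binomials of nearly equal size, and apply at most one difference to each. This gives

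$$\sum_j\big(1+|j-M/2|/\sqrt M\big)|\Delta^sb(j)|\lesssim M^{-s/2}\qquad(s\le3).\tag{3}$$

By the product rule, $\Delta^2(bg)(j)=b(j+2)\Delta^2g(j)+e(j)$, where

$$e(j)=2\Delta b(j+1)\Delta g(j)+\Delta^2b(j)g(j).$$

The sequence $\Delta^2g$ is nonnegative, has sum $2$, and is supported on at most two adjacent points near $\theta$. At those points $b(j+2)\gtrsim M^{-1/2}$. Moreover, (3) gives

$$\|\Delta e\|_1\le4\|\Delta b\|_\infty+3\|\Delta^2b\|_1+\|g\Delta^3b\|_1\lesssim1/M .$$

Summation by parts now yields, for $0<t\le1$,

$$t^2\big|\mathbb Ee^{itB}g(B)\big|\ge cM^{-1/2}-C/(Mt).$$

Choose $t$ with $M\sin^2(t/2)=\Lambda d$, for a large constant $\Lambda$. A small $c_2$ ensures $t\le1$. Then $|\mathbb Ee^{itB}g(B)|\gtrsim\sqrt M/(\Lambda d)$.

The Fourier weight of $e^{itB}$ on degrees at most $d$ equals

$$\Pr\big(\mathrm{Bin}(M,\sin^2(t/2))\le d\big)\le e^{d-\Lambda d/2}.$$

Let $q$ be a best $L^1$ approximation of $g(B)$ of degree at most $d$. Then $\|q\|_1\le2\mathbb Eg(B)\lesssim\sqrt M$. Hypercontractivity gives $|\mathbb Ee^{itB}q|\lesssim\sqrt M\,e^{(3/2-\Lambda/4)d}$. For large $\Lambda$ we conclude that $\|g(B)-q\|_1\gtrsim\sqrt M/d$. Duality between $L^1$ and $L^\infty$ supplies $\psi$. ∎

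## C Proofs of the Results in Section 4

### C.1 The linear part and the remainder

**Lemma 5.** *If $|g_w(Z)|\lesssim\mathbf 1\{T=t\}$ for all $w$, then*

$$\frac1{N_t}\Big|\sum_j\mathbb E[g_W(Z_j)-g_W(Z_j')]\Big|\lesssim\sqrt{\frac{\min\{I_m,J_m\}}{mp}} .$$

*Proof.* Let $p_t=P(T=t)$. The $j$th term is $\lesssim\mathbb E[\mathbf 1\{T_j=t\}\mathrm{TV}(P_{W|Z_j},P_W)]$ in absolute value. By Cauchy–Schwarz and Pinsker's inequality, this is $\lesssim\sqrt{p_tI(W;Z_j)}$.

The same term equals $\mathbb E[(-1)^{R_j}(g_W(Z_j^0)-g_W(Z_j^1))]$. Conditioning on $(W,\tilde Z)$ and using the same inequalities bounds it by $C\sqrt{p_tI(W;R_j\mid\tilde Z)}$. Sum over $j$ and apply Jensen's and Han's inequalities. ∎

Fix $w$. Let $a_t$ and $v_t$ be the mean and variance of $f(w,X)$ given $T=t$, and let $s\in\{\pm1\}$ be the sign of $a_0-a_1$. Define

$$H_t=\sum_{j:T_j=t}(f(w,X_j)-a_t),\qquad L=s\Big(\frac{H_0}{N_0}-\frac{H_1}{N_1}\Big),$$

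$$\Gamma=\ell-|a_0-a_1|-L,\qquad\sigma_w^2=\frac{v_0}{N_0}+\frac{v_1}{N_1}.$$

Lemma 5 controls the contribution of $L$ to $\overline{gen}$. The remaining contribution is $\Delta_\Gamma=\mathbb E[\Gamma(W,S')-\Gamma(W,S)]$.

**Lemma 6.** *If $N\ge1$, then $\Delta_\Gamma\lesssim N^{-1/2}$. If moreover $1\le k\le N$ and $\mathbb E\,\mathrm{TV}(Q_W^{(r)},P^n)\le r^{2Ak}$ for some $r\le1/2$, then*

$$\Delta_\Gamma\lesssim\frac{\mathbb E\sigma_W}k+\frac1{N\sqrt k}+\frac1{k^2\sqrt N}\lesssim\frac1{k\sqrt N}.$$

*Proof.* Put $D=\sum_t(|n_t-N_t|+4)/N_t$. It does not depend on $w$, and $\mathbb ED^2\lesssim1/N$. The identity $(n_t+2)(\hat a_t-a_t)=H_t-2a_t$ and the bound $|\hat a_t-a_t|\le1$ imply

$$-D\le\Gamma\le2|L|+D,\qquad\text{and hence}\qquad\mathbb E_P\Gamma^2\lesssim1/N.\tag{4}$$

This proves the first claim.

Call $w$ *good* if $Q_w$ is $k$-regular. By Markov's inequality, $W$ is good except with probability $2^{-k}$. Fix a good $w$, put $\tau=\sigma_w+1/N$, and set

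$$U=(U_0,\dots,U_3)=\Big(\frac{H_0}{\tau N_0},\ \frac{H_1}{\tau N_1},\ \frac{n_0-N_0}{\sqrt{N_0}},\ \frac{n_1-N_1}{\sqrt{N_1}}\Big).$$

This vector meets the assumptions of Lemma 2. We have $\ell=\tau|\Phi(U)|$, where

$$\Phi(u)=\frac{a_0-a_1}\tau+\sum_{t=0}^1(-1)^t\frac{u_t-2a_t/(\tau N_t)}{1+2/N_t+u_{t+2}/\sqrt{N_t}} .$$

On the ball $|u|\le\sqrt k/2$, the denominators are at least $1/2$ and the numerators are $O(\sqrt N)$. So the first and second derivatives of $\Phi$ are $O(1)$ there.

Let $\chi$ be a fixed smooth $[0,1]$-valued cutoff, rescaled to equal $1$ for $|u|\le\sqrt k/8$ and $0$ for $|u|\ge\sqrt k/4$. The function

$$F(u)=\chi(u)\big(|\Phi(u)|-|a_0-a_1|/\tau-s(u_0-u_1)\big)$$

satisfies $\chi(U)\Gamma=\tau F(U)$. It has the regularity required in Lemma 2, with $\Sigma=\{|u|\le\sqrt k/4:\Phi(u)=0\}$.

We check the anti-concentration assumption with $\gamma=1/(\tau N)$. It is trivial unless $x\le1/4$ and $\sigma_w\ge1/N$. In that case $\operatorname{dist}(U,\Sigma)\le x$ forces $|n_t-N_t|\le N_t/2$ and $|\hat a_0-\hat a_1|\lesssim\tau x$. Given group memberships with such counts, $\hat a_0-\hat a_1$ is a sum of independent terms with ranges at most $2/N$ and total variance $\asymp\sigma_w^2\asymp\tau^2$. Berry–Esseen gives the bound $O(x+\gamma)$.

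Lemma 2 therefore yields

$$\big|\mathbb E_P[\chi\Gamma]-\mathbb E_{Q_w}[\chi\Gamma]\big|\lesssim\sigma_w/k+1/(N\sqrt k).$$

Set $\chi=0$ for all other $w$. By the tail bound in Lemma 2, $\chi\ne1$ has probability $\lesssim k^{-4}$ on both the training and the test sample. By (4) and Cauchy–Schwarz, $(1-\chi)\Gamma$ contributes at most $Ck^{-2}N^{-1/2}$ to $\Delta_\Gamma$. Here we use $\Gamma\ge-D$ on the training sample. ∎

### C.2 Two algorithms

We treat the DP loss, for which we set $K=1$, together with the loss $\ell_K$ for $K\ge3$.

**Lemma 7.** *Let $N\ge1$.*

*(a) Some algorithm has $I_m,J_m\le\iota$ and $\overline{gen}\gtrsim\min\{1,\sqrt{\iota/(mp)}\}$.*

*(b) Let $d\ge1$ be an integer with $Kd/N$ sufficiently small. Some algorithm has $\overline{gen}\gtrsim\sqrt{K/N}/d$ and $I_m\le K\rho^{d+1}$, with $I_m=0$ if $m\le d$.*

*Proof.* We describe classifiers. For DP, the score is the indicator of class $1$.

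(a) Let $X=(T,\zeta)$, with $\zeta$ independent of $T$ and uniform on a large finite set. The model is a table of bits $w_\zeta$. It predicts class $1$ if $T=w_\zeta=1$, and class $2$ otherwise.

Put $\eta=\frac12\min\{1,\sqrt{\iota/(mp)}\}$. Draw the bits independently, with mean $1/2-\eta$ if $\zeta$ occurs among the group-1 training samples and mean $1/2$ otherwise. Comparison with a uniform table gives $I(W;S)\le4N\eta^2$. Since $J_n\le I(W;S)$, Han's inequality gives $I_m,J_m\le\iota$.

Given the group sizes, the loss is nondecreasing in the number of predictions of class $1$. Its slope is $1/(n_1+2)$, always for DP and whenever $n_1\le n_0$ for $\ell_K$. As the table grows, that number converges in law to $\mathrm{Bin}(n_1,1/2-\eta)$ on training data and to $\mathrm{Bin}(n_1,1/2)$ on test data. Since $\Pr(1\le n_1\le n_0)\ge1/2-1/e$, a large table gives $\overline{gen}\gtrsim\eta$.

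(b) Put $K'=\max\{1,K-2\}$ and $\lambda=N/K'$. Let $X=(T,b,\epsilon)$ have independent entries, with the block $b$ uniform on $[K']$ and $\epsilon$ a fair bit. A model $w\in\{0,1\}^{K'}$ predicts as follows.

- In group $0$, it predicts $b$ if $\epsilon=1$, and $K'+1$ otherwise.
- In group $1$, it predicts $b$ if $\epsilon=w_b=1$, and $K'+2$ otherwise.

Let $\mathcal F$ be generated by the whole sample except the bits $\epsilon$ in group $1$. Let $M_b$ count the group-1 samples in block $b$, and let $B_b$ be the sum of their bits. Put $\theta_b=(n_1+2)n_{0,b}/(n_0+2)$. Both $M_b$ and $\theta_b$ are $\mathcal F$-measurable, and the disparity of class $b$ is

$$|w_bB_b-\theta_b|/(n_1+2).$$

The disparities of the last two classes are affine in the group-1 bits.

The counts $M_b,n_1,n_0,n_{0,b}$ are binomial with means at least $\lambda/2$. By Chebyshev's inequality, with probability at least $1/2$ all four are within a factor $1\pm4/\sqrt\lambda$ of their means. On this event $M_b\asymp\lambda$ and $|\theta_b-M_b/2|\lesssim\sqrt{M_b}$. There, let $\psi_b$ be the function of the $M_b$ bits given by Lemma 3. Elsewhere set $\psi_b=0$.

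The algorithm draws independent bits with $\Pr(W_b=1\mid S)=(1+\psi_b)/2$. Each $W_b$ is marginally fair, the loss is affine in $w$, and $\psi_b$ is conditionally orthogonal to affine functions. Therefore

$$\overline{gen}\asymp-\sum_b\mathbb E\frac{\psi_b|B_b-\theta_b|}{n_1+2}\gtrsim\frac{K'\sqrt\lambda}{dN}\asymp\frac1d\sqrt{\frac KN}.$$

Given $(\mathcal F,Z_u)$, the bits $W_b$ are still independent. Comparing their law with the uniform law gives

$$I(W;Z_u)\le\sum_b\mathbb E\big(\mathbb E[\psi_b\mid\mathcal F,Z_u]\big)^2=\sum_b\mathbb E\sum_{\alpha\subseteq u}\widehat\psi_b(\alpha)^2,$$

where the Fourier coefficients are taken conditionally on $\mathcal F$. Only sets with $|\alpha|>d$ contribute. Such a set lies in a random $u$ with probability at most $\rho^{d+1}$, and never if $m\le d$. ∎

### C.3 Proof of Theorem 1

Take $r=\rho^4$. The probability of retaining more than $m$ coordinates is at most $\binom nmr^m\le(e\rho^3)^m\le\rho^m$. Given its size, a smaller retained set is a uniform subset of a uniform $m$-set. Thus, for any $Q$ with marginals $Q_u$,

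$$\mathrm{TV}(Q^{(r)},P^n)\le\operatorname{avg}_u\mathrm{TV}(Q_u,P^m)+\rho^m.\tag{5}$$

Suppose $\kappa\ge40A$, and put $k=\kappa/(40A)$. Since $\iota\le\rho^{\kappa-1}$ and $m\ge\kappa$, Pinsker's inequality gives

$$\mathbb E\,\mathrm{TV}(Q_W^{(r)},P^n)\le\sqrt\iota+\rho^m\le\rho^{\kappa/5}=r^{2Ak}.$$

Lemma 6 gives $\Delta_\Gamma\lesssim1/(\kappa\sqrt N)$. If $\kappa<40A$, its first claim gives the same bound. Lemma 5 and $\overline{gen}\le1$ complete the upper bound.

For the lower bound, apply Lemma 7 with $d=\lceil\kappa\rceil$ and take the better of the two algorithms. The second is admissible because either $d=m$ or $\rho^{d+1}\le\iota$. ∎

### C.4 Proof of Theorem 2

*Upper bound.* We claim that

$$\mathrm{TV}(P_{W,\tilde Z},P_W\otimes P_{\tilde Z})\le2\sqrt{nJ_1}.\tag{6}$$

The left side is a supremum over finite quantizations of $W$, and quantization cannot increase $J_1$. So assume that $W$ takes finitely many values.

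Consider the vectors $\phi=\sqrt{P_{W|\tilde Z}}$ and $\phi_{j,b}=\sqrt{P_{W|\tilde Z,R_j=b}}$. The second does not depend on $Z_j^{1-b}$. Apply Efron–Stein to the $2n$ entries of $\tilde Z$, and use $\|\sqrt\mu-\sqrt\nu\|_2^2\le\mathrm{KL}(\mu\|\nu)$:

$$\mathbb E\|\phi-\mathbb E\phi\|_2^2\le\sum_{j,b}\mathbb E\|\phi-\phi_{j,b}\|_2^2\le2nJ_1 .$$

Let $\phi'$ be an independent copy of $\phi$. By convexity and $\mathrm{TV}(\mu,\nu)\le\|\sqrt\mu-\sqrt\nu\|_2$, the left side of (6) is at most $\mathbb E\|\phi-\phi'\|_2$. This proves (6).

Given $W$, the column $(Z_j^0)_j$ has law $Q_W^{(1/2)}$. If $\kappa'\ge10A$, then (6) and Han's inequality give

$$\mathbb E\,\mathrm{TV}(Q_W^{(1/2)},P^n)\le2\sqrt{\iota/\rho}\le2^{-\kappa'/5}.$$

Apply Lemmas 5 and 6 with $k=\kappa'/(10A)$. For smaller $\kappa'$, use the first claim of Lemma 6.

*Lower bound.* Lemma 7(a) gives the first term. For the second, use the one-bit algorithm of Lemma 7(b) with $\psi_1/2$ in place of $\psi_1$. This halves its error and keeps all conditional probabilities of $W$ in $[1/4,3/4]$. Bounding KL by $\chi^2$ divergence,

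$$I(W;R_u\mid\tilde Z)\lesssim\|\mathbb E[\psi_1\mid\tilde Z,R_u]\|_2^2-\|\mathbb E[\psi_1\mid\tilde Z]\|_2^2 .$$

Let $\psi_1(S)=\sum_\alpha h_\alpha(Z_\alpha)$ be the Hoeffding decomposition. Only $|\alpha|>d$ occurs, because $\psi_1$ has mean zero given any $d$ samples. Conditioning on $(\tilde Z,R_u)$ replaces $h_\alpha$ by an average of $2^{|\alpha\setminus u|}$ orthogonal copies, and different $\alpha$ remain orthogonal. So the right side equals

$$\sum_\alpha\|h_\alpha\|_2^2\,2^{-|\alpha|}\big(2^{|\alpha\cap u|}-1\big).$$

Since $\operatorname{avg}_u2^{|\alpha\cap u|}\le(1+\rho)^{|\alpha|}$ and $\rho\le1/2$, we get $J_m\lesssim\rho\max_{j>d}j(3/4)^j$. Taking $d=\lceil C\kappa'\rceil$ gives $J_m\le\rho e^{-\kappa'}\le\iota$. ∎

### C.5 Proof of Corollary 1

(i) Let $X=(T,\epsilon)$ with an independent fair bit $\epsilon$. Model $0$ has score zero. Model $1$ has score $\epsilon$ in group $0$ and $3\epsilon/(2n+2)$ in group $1$. Select model $1$ with probability $(1+\psi)/2$, where

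$$\psi=\mathbf 1\{(T_1,\dots,T_n)=(1,0,\dots,0)\}\,(-1)^{\sum_j\epsilon_j}.$$

The output is independent of every proper subset of the sample. Put $B=\sum_{j\ge2}\epsilon_j$. Where $\psi\neq0$,

$$(n+1)\,\ell(1,S)=B-\epsilon_1/2+\epsilon_1\mathbf 1\{B=0\}.$$

Only the last term correlates with the parity, and its correlation is $-2^{-n}$. Hence $\overline{gen}=-\frac12\mathbb E[\psi\,\ell(1,S)]>0$.

(ii) The reciprocal harmonic factors in those theorems are at most $2$. By data processing and Jensen's inequality, each right side is at most $\sqrt{2mJ_m}$. For $\iota=n^{-3}$ this is at most $1/n$, while the algorithm of Appendix C.4 has error $\gtrsim1/(\sqrt n\log n)$. Their supersample definition uses the opposite sign. Replacing $\psi_1$ by $-\psi_1$ covers that convention. ∎

## D Proofs of the Results in Sections 5 and 6

### D.1 Proof of Theorem 3

The upper bounds use only that the two groups are disjoint events of probability at least $p$. Apply them to the pair of cells for each label and add.

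For the lower bounds, give each label-0 cell probability $p$ and each label-1 cell probability $1/2-p$. Include the label in $X$ and set the score to zero on label $1$. Run the DP constructions with the label-0 cells as the two groups. Their analysis is unchanged. ∎

### D.2 Proof of Lemma 4

Condition on $\mathbf T=(T_j)_j$, and write $\mu_w(n_1)=\mathbb E_P[\ell_K(w,S)\mid\mathbf T]$. Changing $X_j$ changes the loss by at most $1/(n_{T_j}+2)$. The loss is thus conditionally sub-Gaussian with variance proxy at most $\sum_t1/(n_t+2)$, whose mean is at most $2/N$. The Donsker–Varadhan inequality and Cauchy–Schwarz give

$$|\mathbb E[\mu_W(n_1)-\ell_K(W,S)]|\lesssim\sqrt{I(W;S)/N}.$$

Moving one sample between groups changes the loss by $O(1/N)$ when $|n_1-N|\le N/2+1$. Since the loss is bounded,

$$|\mu_w(n_1)-\mu_w(\lfloor N\rfloor)|\lesssim(|n_1-N|+1)/N$$

for all $w$ and $n_1$. By Pinsker's inequality and Cauchy–Schwarz, replacing $n_1$ by an independent copy changes $\mathbb E\mu_W(n_1)$ by $\lesssim\sqrt{I(W;S)/N}$. ∎

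### D.3 Proof of Theorem 4

The lower bound is Lemma 7 with $d=\lceil\kappa\rceil$, since either $d=m$ or $K\rho^{d+1}\le\iota$.

For the upper bound put $r=\rho^4$, $k=\kappa/(40A)$ and $a_{t,c}=P(f(w,X)=c\mid T=t)$. When $k\ge1$, we have $\iota\le K\rho^{\kappa-1}$, and the assumption $K\kappa\le c_0N$ gives

$$\frac K{N\sqrt k}\lesssim\frac1\kappa\sqrt{\frac KN}.\tag{7}$$

**Case 1: $\kappa\ge\sqrt K$.** Apply the decomposition of Appendix C.1 to each score $\mathbf 1\{f=c\}$, with sign $s_c$ and standard deviation $\sigma_{w,c}$. Lemma 5 controls the sum of the linear parts, because

$$\Big|\sum_cs_c(\mathbf 1\{f=c\}-a_{t,c})\Big|\le2 .$$

If $k<1$, then $K=O(1)$ and the first claim of Lemma 6 suffices. Otherwise (5) gives

$$\mathbb E\,\mathrm{TV}(Q_W^{(r)},P^n)\le(\kappa+1)\rho^{(\kappa-1)/2}\le r^{2Ak}.$$

Sum Lemma 6 over the classes. Since $\sum_c\sigma_{w,c}^2\le2/N$, the total is

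$$\lesssim\frac1k\sqrt{\frac KN}+\frac K{N\sqrt k}+\frac K{k^2\sqrt N}\lesssim\frac1\kappa\sqrt{\frac KN}.$$

**Case 2: $\kappa<\sqrt K$.** We first show that the classes share the information budget. Fix $w$. Let $\pi_c(Z)=T$ if $f(w,X)=c$, and $\pi_c(Z)=*$ otherwise. Applying $\pi_c$ coordinatewise, every law $\nu$ of $m$ samples satisfies

$$\sum_c\mathrm{KL}\big(\pi_c\nu\,\|\,(\pi_cP)^m\big)\le4\,\mathrm{KL}(\nu\|P^m).\tag{8}$$

First take $m=1$, and write each divergence using $\varphi(x)=x\log x-x+1$, for which $0\le\varphi(x)\le(x-1)^2$. By data processing, the outcomes $0$ and $1$ contribute at most $\mathrm{KL}(\nu\|P)$ in total over all classes.

Let $\nu_c$ and $P_c$ be the class probabilities. If $P_c\le1/2$, the outcome $*$ contributes at most $2(\nu_c-P_c)^2$. These terms sum to at most $4\,\mathrm{TV}(\nu,P)^2\le2\,\mathrm{KL}(\nu\|P)$. At most one class has $P_c>1/2$, and it contributes at most $\mathrm{KL}(\nu\|P)$. This proves (8) for $m=1$.

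For general $m$, apply the chain rule. By convexity, conditioning on the full past instead of its image under $\pi_c$ can only increase each term. The one-sample inequality then gives (8).

Call $(w,c)$ *good* if $\pi_cQ_w$ is $k$-regular relative to $\pi_cP$. If $k\ge1$, then (5), (8) and Pinsker's inequality give

$$\frac1K\sum_c\mathbb E\,\mathrm{TV}\big((\pi_cQ_W)^{(r)},(\pi_cP)^n\big)\le\sqrt{2\iota/K}+\rho^m\le r^{2Ak}.$$

So the expected number of bad classes is $\lesssim K2^{-k}$. If $k<1$, declare all classes bad, and the same bound holds.

Next replace the denominators $n_t+2$ by $N_t$. This changes the loss by at most $\sum_t(|n_t-N_t|+2)/N_t$, whose mean is $\lesssim N^{-1/2}\le\sqrt{K/N}/\kappa$. Write

$$\frac{n_{0,c}}{N_0}-\frac{n_{1,c}}{N_1}=\theta_c+Y_c,\qquad\theta_c=a_{0,c}-a_{1,c}.$$

Under $P^n$, the variable $Y_c$ is a centered sum of independent terms bounded by $2/N$. Its variance $\sigma_c^2$ satisfies $\sum_c\sigma_c^2\le2/N$. With $s_c$ the sign of $\theta_c$, put

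$$\Gamma_c=|\theta_c+Y_c|-|\theta_c|-s_cY_c\in[0,2|Y_c|].$$

Lemma 5, applied to $g_w(Z)=s_{f(w,X)}\mathbf 1\{T=t\}$, controls $\sum_cs_cY_c$. It remains to bound the contributions $\mathbb E_P\Gamma_c-\mathbb E_{Q_w}\Gamma_c$.

A bad class contributes at most $2\sigma_c$. By Cauchy–Schwarz, the bad classes contribute $\lesssim\sqrt{K2^{-k}/N}\lesssim\sqrt{K/N}/\kappa$ in expectation.

For a good class put $\tau=\sigma_c+2/N$ and $U=Y_c/\tau$. This is a sum of functions of the $\pi_c(Z_j)$. Take $\chi$ as in Lemma 6, and apply Lemma 2 to $F(U)=\chi(U)\Gamma_c/\tau$ with $\Sigma=\{-\theta_c/\tau\}$. Berry–Esseen allows $\gamma=1/(\tau N)$, as before. The remaining part $(1-\chi)\Gamma_c$ is nonnegative and has mean $\lesssim\sigma_ck^{-2}$ under $P^n$. Hence

$$\mathbb E_P\Gamma_c-\mathbb E_{Q_w}\Gamma_c\lesssim\frac{\sigma_c}k+\frac1{N\sqrt k}.$$

Summing over the classes and using (7) and $\overline{gen}\le1$ completes the proof. ∎
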